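\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\setlist[enumerate,1]{label=(\arabic*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\renewcommand{\epsilon}{\varepsilon}

\title{How Many Lists Does It Take to Place a Paper?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What can replace an index rule when rejections both reveal and improve the quality of a paper? I study sequential submission to $n$ journals, each available once. Quality is hidden, takes one of a fixed number of values, and never falls. Each journal answers with one of a fixed number of decision letters, and the researcher may quit. Acceptance rates, the information in letters, and the effects of feedback are otherwise arbitrary. I show that the journals can be split, without knowing the prior, into $(\epsilon^{-1}\log n)^{O(1)}$ lists such that it is nearly optimal always to submit to the first unused journal on some list. Relative to the best fully adaptive strategy, the loss is at most a fraction $\epsilon$ when submission is free, and at most $\epsilon$ times the largest payoff when there are fees. For fixed $\epsilon$, such a strategy can be computed in quasi-polynomial time. Conversely, with three qualities and three letters, $\Omega(\log n)$ lists can be needed to earn any fixed fraction of the optimum, even if the lists are tailored to the prior.
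\end{abstract}

\noindent\textbf{Keywords}: Sequential Search. Hidden States. Index Rules. Approximation Schemes.

\noindent\textbf{JEL Codes}: C44, C61, D83.

\section{Introduction}

A researcher whose paper is rejected learns something about how good it is, and may be shown how to make it better. Both effects change her prospects at every journal she has not yet tried. \citet{luo} introduced a model of this problem with two quality levels. Without feedback, he showed that one ranking of the journals is optimal for every prior. With feedback, he showed that there need be no such ranking, although submitting from the top down remains optimal when journals are assortatively ordered and the researcher is optimistic. He left open the remaining cases, along with richer information, richer transitions, voluntary stopping, and resubmission.

This paper asks how much of the simplicity of an index survives when all of these features are allowed at once. An index rule is simple because it puts the alternatives on one list, fixed in advance. The searcher only needs to know how far down the list she is, instead of which of the $2^n$ subsets she has used. A natural weakening is to allow $K$ lists. After each decision the researcher chooses a list, using everything she has learned, and submits to its first unused journal. With $K=n$ this is no restriction. The smallest $K$ that nearly attains the optimum measures how far the problem is from having an index.

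I show that in the worst case this number lies between $\log n$ and a power of $\log n$, up to constant factors. There are two substantive assumptions: the numbers of quality levels and of possible decision letters are fixed, and feedback never lowers quality. Letters can carry arbitrary information, poor papers can be accepted, and offers can be binding or optional. No assortativity or optimism is needed.

Theorem \ref{thm:upper} constructs $(\epsilon^{-1}\log n)^{O(1)}$ lists that work for every prior, whatever the order within each list. They secure a fraction $1-\epsilon$ of the fully adaptive optimum when submission is free, however small that optimum is. With fees, the loss is at most $\epsilon$ times the largest payoff. Theorem \ref{thm:alg} turns this into a quasi-polynomial approximation scheme. Theorem \ref{thm:lower} shows that the number of lists must grow. With three qualities and three letters, $o(\log n)$ lists can yield a vanishing fraction of the optimum, even when they are chosen with knowledge of the prior and the researcher may skip journals.

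The main step is to show that similar journals are substitutes over a long search. Adding up errors one submission at a time would require journals on a list to agree to within about $1/n$, which gives no useful bound on $K$. I show that a relative accuracy of about $1/\log n$ is enough, once similarity is defined correctly. The researcher imitates an optimal strategy using substitute journals. Occasionally she makes no submission and invents a letter, chosen to offset the substitute's bias. The correction is exact if she knows the paper's quality. Its error is large only when the letters distinguish the true quality from her forecast of it, and then the forecast improves. Since quality changes a bounded number of times, these errors accumulate only logarithmically.

The same structure arises when a candidate gains skill from failed interviews, or an inventor refines a product while pitching it to one investor after another. Payoffs need not increase with the hidden state, so the results also cover a system that only deteriorates.

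Section \ref{sec:model} sets out the model, Section \ref{sec:results} gives the results, and Section \ref{sec:conclusion} discusses what remains open. The Appendix proves two computational lemmas, the extension to fees, and the algorithmic result.

\subsection{Related Literature}

Index rules for independent alternatives are due to \citet{weitzman} and \citet{gittins}, and \citet{oster} studied the order of journal submissions. Feedback makes the problem restless in the sense of \citet{whittle}, since trying one journal changes the prospects at the others. The model here extends that of \citet{luo}. There, a rejection carries no further message, so a strategy is a permutation and its payoff is given by a product of triangular matrices. \citet{kubo} show that optimally ordering general nonnegative triangular $3\times3$ matrices is strongly NP-hard.

The closest approximation results let the state either move or be hidden. \citet{fu} give a polynomial-time approximation scheme for single-use actions and a nondecreasing state with boundedly many values, and \citet{segev} obtain efficient schemes for several problems of this kind. Their state is observed. \citet{chawla} study a cost-minimization version of Pandora's problem with a hidden state that never changes. They obtain a constant-factor approximation when signal distributions in different states are either identical or well separated. They allow recall, so neither model contains the other. \citet{rvr} also treat a fixed hidden state, with actions that can be repeated. General results on partially observed planning, such as \citet{golowich}, do not directly help, because recording the used journals takes $2^n$ states. I know of no earlier approximation scheme for single-use actions with a state that is hidden, moving, and learned about through noisy signals.

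Several ingredients are borrowed. Grouping items by rounded parameters and optimizing over counts is standard \citep{hs}. Stability under relative perturbations is known for stationary models with observed states \citep{solan}, and \citet{demirci} study sensitivity in partially observed control. My forecast combines square-root likelihood updating \citep{walker,zhang} with the fixed-share rule of \citet{herbster}. Inventing observations is close in spirit to sample amplification \citep{axelrod}. The lower bound embeds a sequential assignment problem \citep{derman} and uses the covering argument behind the Hardy--Littlewood maximal inequality. The new elements are the imitation bound of Proposition \ref{prop:imitation} and the resulting theorems on the number of lists.

\section{Model}\label{sec:model}

There are $n$ journals, each of which can be tried once. The researcher can make at most $T\ge1$ submissions, so $T=n$ means there is no deadline. Her paper has an unobserved quality $s\in\{1,\dots,d\}$, drawn from a prior $\mu$. There is a set $Y$ of $m$ decision letters. Those in a subset $Y_0$ are \emph{open}, and the others are \emph{binding}.

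Submitting to journal $i$ costs a fee $c_i\ge0$. If the quality is $s$, then with probability $P_i(y,s'\mid s)$ the researcher receives letter $y$ and the quality becomes $s'$. Throughout, quality never falls:
\[
P_i(y,s'\mid s)=0\qquad\text{whenever } s'<s.
\]
She observes only $y$. After a binding letter the search ends. After an open letter she may end it, or continue if the deadline permits. Ending the search at this point yields $u_i(y,s)\ge0$, and never submitting yields $0$. Let $\bar u$ be the largest of these payoffs.

A pure strategy $\sigma$ chooses, after each history of journals and open letters, whether to stop and where to submit next. Write $\U(\sigma)$ for its expected payoff net of fees, and $V=\max_\sigma\U(\sigma)$. A randomized strategy is a mixture of pure ones.

An ordinary rejection is an open letter worth zero, and an offer that can be declined is an open letter with positive payoff. Resubmission is represented by copies of a journal. Discounting is represented by a worthless binding letter whose probability does not depend on quality.

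\begin{definition}
Partition the journals into $K$ ordered lists. A \underline{list strategy} is a strategy in which every submission goes to the first unused journal on some list.
\end{definition}

\begin{example}
The model of \citet{luo} has $d=m=2$. Journal $i$ accepts a high-quality paper with probability $a_i$, which is binding and pays $u_i$. It rejects a low-quality paper, and upgrades it with probability $q_i$. His researcher cannot quit early, which makes no difference when there are no fees.

Suppose the paper starts low and there are no fees. Half of the journals have $(u,a,q)=(0,1,1/n)$ and half have $(u,a,q)=(1,1,0)$. Alternating between the two kinds earns $1-(1-1/n)^{n/2}>0.39$. An order that passes from the first kind to the second only $r$ times earns at most $r/n$. Two lists suffice here, but the researcher must switch between them on the order of $n$ times, and probabilities as small as $1/n$ cannot be ignored.
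\end{example}

It helps to separate the many submissions at which quality stays the same from the few at which something happens. For $y\in Y_0$, put $p_i(y\mid s)=P_i(y,s\mid s)$. An \emph{event} $e$ is either an upgrade $(s,y,s')$, with $y\in Y_0$ and $s'>s$, or an exit $(s,y)$, with $y\in Y$. Its value at journal $i$ is
\[
v_i(s,y,s')=P_i(y,s'\mid s),\qquad v_i(s,y)=u_i(y,s)\sum_{s'}P_i(y,s'\mid s).
\]

A \emph{play} $\omega$ of a pure strategy consists of a terminal history $(i_1,y_1,\dots,i_\ell,y_\ell)$, with $\ell\ge1$, and qualities $s_1\le\dots\le s_\ell$ at the times of submission. Let $h_t$ be the history before date $t$. A date $t<\ell$ is \emph{quiet} if $s_{t+1}=s_t$. Any other date $t<\ell$ has the event $e_t=(s_t,y_t,s_{t+1})$, and date $\ell$ has the event $e_\ell=(s_\ell,y_\ell)$. A play therefore has at most $d$ events. Without fees,
\begin{equation}\label{eq:plays}
\U(\sigma)=\sum_\omega A(\omega)B(\omega),
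\end{equation}
where
\[
A(\omega)=\mu(s_1)\prod_{t\text{ not quiet}}v_{i_t}(e_t),\qquad B(\omega)=\prod_{t\text{ quiet}}p_{i_t}(y_t\mid s_t).
\]
Two constants will recur:
\[
S=(mT+1)^d,\qquad D=3\bigl(d(T+1)\bigr)^d.
\]

\begin{lemma}[Script Lemma]\label{lem:script}
Suppose there are no fees, and fix a pure strategy.
\begin{enumerate}
\item Every play has $A(\omega)\le V$. This remains true if the journals at its events are replaced by any distinct journals.
\item If $g\ge0$ and $\sum_{y\in Y_0}g(h,s,y)\le1$ for all $h$ and $s$, then
\[
\sum_\omega\ \prod_{t\text{ quiet}}g(h_t,s_t,y_t)\le S.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), submit in order to just the journals assigned to the events, and stop after the last. This strategy is feasible, and the product in question is one of the nonnegative terms in its payoff \eqref{eq:plays}.

For (2), define the \emph{script} of a play to record, for each quality, either that it is not visited or the date and letter of the event that occurs there. There are at most $S$ scripts. A script determines the length of the play, the quality at every date, and the letters at all events. Fix one and feed random letters to the strategy. At an event, use the prescribed letter. At a quiet date, draw $y$ with probability $g(h_t,s_t,y)$, and abort with the remaining probability. The plays with this script are disjoint outcomes, and their probabilities are the displayed products. These products therefore sum to at most one for each script.
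\end{proof}

\section{The Number of Lists}\label{sec:results}

\subsection{Imitation}

I first show when one journal can stand in for another. To allow for rounding, similarity is defined using a \emph{lower estimate} of the environment. This is a collection of numbers
\[
0\le\hat p_i(y\mid s)\le p_i(y\mid s)\quad(y\in Y_0),\qquad 0\le\hat v_i(e)\le v_i(e).
\]
Let $\hat A$, $\hat B$ and $\hat\U$ be the result of using these numbers in \eqref{eq:plays}. Add a symbol $*$ with $\hat p_i(*\mid s)=1-\sum_{y\in Y_0}\hat p_i(y\mid s)$. Then $\hat p_i(\cdot\mid s)$ is a probability distribution on $Y_*=Y_0\cup\{*\}$.

\begin{definition}
The \underline{profile} of journal $i$ consists of the numbers
\[
\hat p_i(y\mid s),\qquad \hat p_i(y\mid s')-\hat p_i(y\mid s),\qquad \hat v_i(e),
\]
for all $y\in Y_*$, all qualities $s$, all $s'>s$, and all events $e$. Two journals are \underline{$\lambda$-similar} if corresponding entries of their profiles are either both zero or have a ratio in $[1-\lambda,(1-\lambda)^{-1}]$.
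\end{definition}

The differences are there because small gaps carry information. A letter whose probability is $\frac12\pm\delta$, depending on quality, is close entry by entry to a fair coin. Yet many such letters reveal the quality, while coins reveal nothing.

\begin{proposition}[Imitation]\label{prop:imitation}
Suppose there are no fees and $V>0$. Let $k\ge1$ be an integer and $\lambda=1/(24k)$. Suppose that, under some lower estimate, any two journals on the same list are $\lambda$-similar. Then for every pure strategy $\sigma$ there is a pure list strategy $\sigma'$ with
\[
\U(\sigma')\ \ge\ (1-\lambda)^{2d}\left(\frac{\hat\U(\sigma)}{DSV}\right)^{1/k}\hat\U(\sigma).
\]
\end{proposition}

\begin{proof}
It is enough to construct a randomized list strategy $\sigma'$, since some pure strategy in the mixture does at least as well. The researcher keeps an imagined history $h$ of $\sigma$, together with a forecast $w=w_h$, which is a distribution over qualities.

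\medskip\noindent\emph{The forecast.} Initially $w$ is uniform. When $(i,y)$ is appended to $h$, compute
\[
\beta(y)=\sum_x w(x)\sqrt{\hat p_i(y\mid x)},\qquad w^+(x)=\frac{w(x)\sqrt{\hat p_i(y\mid x)}}{\beta(y)},
\]
taking $w^+$ to be uniform if $\beta(y)=0$. The new forecast gives quality $x$ probability $\frac{T}{T+1}w^+(x)+\frac1{d(T+1)}$.

Consider a play with $\hat B>0$. At a quiet date $t$ with quality $s$, abbreviate $\hat p_t=\hat p_{i_t}(y_t\mid s)$, and let $\beta_t$ be the corresponding value of $\beta$. Then
\[
\frac{\beta_t}{\sqrt{\hat p_t}}\ \ge\ \frac{T}{T+1}\cdot\frac{w_{h_t}(s)}{w_{h_{t+1}}(s)}.
\]
The quiet dates form at most $d$ blocks of consecutive dates, one for each quality visited. On each block the forecast ratios telescope to at least $1/(d(T+1))$. Since $(T/(T+1))^T>1/3$,
\begin{equation}\label{eq:forecast}
\prod_{t\text{ quiet}}\frac{\beta_t}{\sqrt{\hat p_t}}\ \ge\ \frac1D.
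\end{equation}

\noindent\emph{The strategy.} Suppose $\sigma$ requests journal $i$ at $h$. Let $j$ be the first journal on the same list that has not actually been used, and define
\[
\phi(y)=\sum_x w(x)\bigl[\hat p_i(y\mid x)-(1-\lambda)\hat p_j(y\mid x)\bigr],\qquad y\in Y_*.
\]
These numbers are nonnegative by similarity, and they sum to $\lambda$.

With probability $1-\lambda$, the researcher submits to $j$ and receives a letter $y$. With probability $\phi(y)$, she makes no submission and invents the letter $y$. She stops if $y=*$ or if $(h,i,y)$ is terminal for $\sigma$. Otherwise she continues from the imagined history $(h,i,y)$. Actual submissions to a list never outnumber the requests for it. Hence $j$ always exists and the deadline is met.

If the true quality is $s$ and $y\in Y_0$, the probability that this step produces $y$ and leaves quality unchanged is at least
\[
\tilde p(y)=(1-\lambda)\hat p_j(y\mid s)+\phi(y)\ \ge\ (1-\lambda)^2\hat p_i(y\mid s).
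\]
The next lemma, proved in Appendix I, says that the error in $\tilde p$ is paid for by the improvement in the forecast.

\begin{lemma}\label{lem:step}
For any $\lambda$-similar $i,j$ with $\lambda=1/(24k)$, any forecast $w$, and any quality $s$,
\[
\sum_{y\in Y_*:\ \hat p_i(y\mid s)>0}\sqrt{\hat p_i(y\mid s)}\ \beta(y)\left(\frac{\hat p_i(y\mid s)}{\tilde p(y)}\right)^{k}\ \le\ 1.
\]
\end{lemma}

\noindent\emph{The payoff.} Count a stop after an invented letter as paying zero, which can only understate the payoff. The substitute $j$ depends on which earlier letters were invented, so I take the worst case. Let $F(h,s)$ be the least continuation payoff of $\sigma'$ from a nonterminal imagined history $h$ and true quality $s$. The minimum is over all numbers of actual submissions to each list that do not exceed the requests in $h$. Let $j(h,s)$ be the substitute in a minimizing case, and compute $\tilde p$ with it. Since $(1-\lambda)v_j(e)\ge(1-\lambda)^2\hat v_i(e)$,
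\begin{align*}
F(h,s)\ \ge\ &\sum_{y:\ \sigma\text{ continues}}\Bigl[\tilde p(y)F\bigl((h,i,y),s\bigr)+(1-\lambda)^2\sum_{s'>s}\hat v_i(s,y,s')F\bigl((h,i,y),s'\bigr)\Bigr]\\
&+(1-\lambda)^2\sum_{y:\ (h,i,y)\text{ terminal}}\hat v_i(s,y).
\end{align*}
Along a play of $\sigma$, let $\tilde p_t$ be $\tilde p(y_t)$ computed at $(h_t,s_t)$ with the substitute $j(h_t,s_t)$. Put $\tilde B=\prod_{t\text{ quiet}}\tilde p_t$. From now on, sums run over plays with $\hat A\hat B>0$, for which $\tilde B>0$ as well. Iterating the recursion gives
\begin{equation}\label{eq:imitate}
\U(\sigma')\ \ge\ (1-\lambda)^{2d}\sum_\omega\hat A\tilde B.
\end{equation}

Lemma \ref{lem:script}(1) gives $\hat A\le V$. Together with \eqref{eq:forecast}, this yields
\[
\sum_\omega\hat A\hat B\Bigl(\frac{\hat B}{\tilde B}\Bigr)^k\ \le\ VD\sum_\omega\prod_{t\text{ quiet}}\sqrt{\hat p_t}\,\beta_t\Bigl(\frac{\hat p_t}{\tilde p_t}\Bigr)^k\ \le\ VDS.
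\]
The last step is Lemma \ref{lem:script}(2). It applies because each factor depends only on $(h_t,s_t,y_t)$, and Lemma \ref{lem:step} bounds its sum over $y_t$ by one. Finally, H\"older's inequality gives
\[
\hat\U(\sigma)^{k+1}=\Bigl(\sum_\omega\hat A\hat B\Bigr)^{k+1}\le\Bigl(\sum_\omega\hat A\tilde B\Bigr)^{k}\sum_\omega\hat A\hat B\Bigl(\frac{\hat B}{\tilde B}\Bigr)^k\le\Bigl(\sum_\omega\hat A\tilde B\Bigr)^{k}VDS.
\]
Substituting into \eqref{eq:imitate} proves the proposition.
\end{proof}

\subsection{Few Lists Suffice}

The product $DS$ is polynomial in $T$. The loss in Proposition \ref{prop:imitation} is therefore small once $k$ is a large multiple of $\log T$. It remains to count the profiles that can be distinguished at this accuracy.

\begin{theorem}[Prior-Free Lists]\label{thm:upper}
Fix the numbers $d$ of qualities and $m$ of letters. There is a constant $C=C(d,m)$ with the following property. For every environment in which quality never falls and every $\epsilon\in(0,1)$, the journals can be partitioned into
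\[
K\le\bigl(C\epsilon^{-1}\log 2T\bigr)^{12(m+1)d^2}
\]
lists such that, for every ordering within the lists and every prior, some pure list strategy $\sigma$ satisfies
\begin{enumerate}
\item $\U(\sigma)\ge(1-\epsilon)V$, if there are no fees;
\item $\U(\sigma)\ge V-\epsilon\bar u$, for arbitrary fees.
\end{enumerate}
\end{theorem}

\begin{proof}
I prove (1) here, with exponent $6md^2$. Appendix II deduces (2) from it. Put
\[
\gamma=\frac1{\lceil 3(mT+1)S/\epsilon\rceil},\qquad k=\lceil3/\epsilon\rceil\,\lceil\log_2(2DS)\rceil,\qquad \lambda=\frac1{24k}.
\]
For $y\in Y_0$, obtain $\hat p_i(y\mid s)$ by rounding $p_i(y\mid s)$ down to a multiple of $\gamma$. Event values need a relative threshold, since all of the payoff may come from very unlikely upgrades. Let $\theta_e$ be the $d$th largest of $v_1(e),\dots,v_n(e)$, or zero if $n<d$. Set $\hat v_i(e)=v_i(e)$ if $v_i(e)>\gamma\theta_e$, and $\hat v_i(e)=0$ otherwise. The following bound is proved in Appendix I.

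\begin{lemma}\label{lem:round}
Without fees, every pure strategy satisfies $\hat\U(\sigma)\ge\U(\sigma)-\gamma(mT+1)SV$.
\end{lemma}

Classify each nonzero profile entry $x$ by its sign and by $\lfloor\log_{1/(1-\lambda)}|x|\rfloor$, and give zero its own class. Put two journals on the same list when all their classes agree. Such journals are $\lambda$-similar, and the construction does not use the prior.

A profile has at most $(2m+1)d(d+1)/2\le3md^2$ entries. Since $1/\gamma$ is an integer, all entries formed from $\hat p$ are multiples of $\gamma$, so their absolute values are zero or lie in $[\gamma,1]$. For each event $e$, the nonzero values $\hat v_i(e)$ lie in $(\gamma\theta_e,\theta_e]$, with at most $d-1$ exceptions. Each entry therefore falls into one of
\[
O\bigl(d+\lambda^{-1}\log(1/\gamma)\bigr)=O\bigl(\epsilon^{-2}\log^2 2T\bigr)
\]
classes, with constants depending on $d$ and $m$. This bounds $K$.

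Now fix a prior. If $V=0$ there is nothing to prove. Otherwise let $\sigma^*$ be optimal. Lemma \ref{lem:round} gives $\hat\U(\sigma^*)\ge(1-\epsilon/3)V\ge V/2$. By Proposition \ref{prop:imitation}, some pure list strategy earns at least
\[
(1-\lambda)^{2d}\,(2DS)^{-1/k}\,(1-\epsilon/3)\,V.
\]
We have $(2DS)^{-1/k}\ge2^{-\epsilon/3}\ge1-\epsilon/3$. Also $k\ge3d/\epsilon$, so $(1-\lambda)^{2d}\ge1-\epsilon/3$. The payoff is thus at least $(1-\epsilon)V$.
\end{proof}

A list strategy needs to track only a belief and a position on each list. This leads to the following result, proved in Appendix III.

\begin{theorem}[Approximation Scheme]\label{thm:alg}
Fix $d$ and $m$. Suppose an environment in which quality never falls, a prior, and $\epsilon\in(0,1)$ are given by rational numbers of total length $N$. A strategy with the guarantees of Theorem \ref{thm:upper} can be computed deterministically in time
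\[
\exp\bigl((2\epsilon^{-1}\log 2T)^{O(1)}\bigr)\cdot N^{O(1)},
\]
where the implied constants depend only on $d$ and $m$.
\end{theorem}

For fixed $\epsilon$ and no deadline, this time is quasi-polynomial. It is polynomial when $\log T\le(\log n)^{c}$ for a suitable $c=c(d,m)>0$. In particular, in the model of \citet{luo} without fees, a $(1-\epsilon)$-optimal submission order can be found in quasi-polynomial time for any journals and any prior.

\subsection{Logarithmically Many Lists Are Needed}

Could a bounded number of lists, chosen more cleverly, do as well? The next result rules this out, even under a more generous use of the lists. Say that a strategy \emph{respects} the lists if it never submits to a journal after submitting to a later journal on the same list. This permits skipping.

\begin{theorem}[Necessity]\label{thm:lower}
For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for infinitely many $n$. There are a prior and an environment with $n$ journals, $d=m=3$, no fees, no deadline, and $V>0$, in which every strategy that respects a partition into at most $c\log n$ ordered lists earns at most $\eta V$.
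\end{theorem}

In the construction, encouraging letters come in streaks. A longer streak makes it more likely that the paper is ready, and justifies trying a scarcer and better journal. Streaks of $\Theta(\log n)$ different lengths contribute equally to the optimum, and they arrive in random order.

\begin{proof}
Let $b=\lceil64/\eta\rceil$, let $J\ge1$ be an integer, and put $M=b^{2J}$ and $\kappa=1/(2M)$. The letters are $+$ and $-$, which are open and worth zero, and a binding acceptance. The paper starts at quality $2$ with probability $\kappa$, and otherwise at quality $1$. There are two kinds of journal.

There are $M$ \emph{workshops}. At quality $1$, a workshop sends $+$ with probability $b^{-2}$ and leaves the paper unchanged. Otherwise it sends $-$, and then raises quality to $2$ with probability $\kappa$. At quality $2$, it sends $+$ with probability $b^{-1}$ and leaves the paper unchanged. Otherwise it sends $-$ and raises quality to $3$. At quality $3$, it accepts with payoff zero.

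For each $r=1,\dots,J$, there are $Mb^{-2r}$ \emph{outlets} of rank $r$. Such an outlet accepts quality $3$ with payoff $b^r$. At other qualities it sends $-$ and changes nothing. In total, $M\le n\le2M$. It suffices to consider pure strategies.

\medskip\noindent\emph{Reduction to matching.} Ignore the outlets' letters and cut the sequence of workshop letters after each $-$. A piece consisting of $j\ge0$ pluses and a minus is a \emph{streak} of length $j$. A \emph{match} is a submission to an outlet immediately after a streak ends. A paper of quality $3$ is accepted at its next submission, so only matches can pay.

Let $\PP_0$ be the law under which quality remains $1$ forever. Under $\PP_0$, the workshop letters can be drawn independently in advance, with the $t$th workshop submission receiving the $t$th letter. Take a history $h$ that ends with a streak of length $j$, preceded by $f\le M$ other streaks. The paper now has quality $3$ exactly when it reached quality $2$ at the preceding workshop minus, or started there if $f=0$. Hence
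\[
\PP(h,\text{ quality }3)=\PP_0(h)\,(1-\kappa)^f\,\kappa\,b^j\,\frac{1-b^{-1}}{1-b^{-2}}.
\]
Give a match between a streak of length $j$ and an outlet of rank $r$ the score $b^{j+r}$. Let $G(\sigma)$ be the expected total score under $\PP_0$, and put $\kappa'=\kappa b/(b+1)$. Since $(1-\kappa)^M\ge\frac12$,
\begin{equation}\label{eq:score}
\tfrac12\kappa'G(\sigma)\le\U(\sigma)\le\kappa'G(\sigma).
\end{equation}

\noindent\emph{An unrestricted strategy.} Use all the workshops, and match each streak of length $r\in\{1,\dots,J\}$ with an outlet of rank $r$ while any remain. Fix $r$, let $X$ count these streaks, and put $\nu=Mb^{-2r}\ge1$. Then
\[
\E_0X\ge(M-r)b^{-2r}(1-b^{-2})^2\ge\tfrac34\nu.
\]
Distinct streaks use disjoint letters, so $\E_0X^2\le\nu+\nu^2\le2\nu^2$. Since $\min(X,\nu)\ge X-X^2/(4\nu)$, the expected number of matches of rank $r$ is at least $\nu/4$. This strategy therefore scores at least $JM/4$, and
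\begin{equation}\label{eq:opt}
V\ge\kappa'JM/8.
\end{equation}

\noindent\emph{Strategies that respect $K$ lists.} Give an outlet $i$ of rank $r$ the size $\ell_i=b^{2r}$, and give workshops size zero. The total size is $JM$.

A match with $j<r$ scores at most $\ell_i/b$, so these matches contribute at most $JM/b$. The expected number of streaks of length $j$ is at most $Mb^{-2j}$. Matches with $j>r$ therefore contribute at most
\[
\sum_{j\ge2}Mb^{-2j}\,b^{\,j+\min(j-1,J)}\le2JM/b.
\]

It remains to bound the matches with $j=r$, each of which scores $\ell_i$. Lay out each list in order on its own half-line, without gaps, so that journal $i$ occupies $[x_i,x_i+\ell_i]$. The \emph{position} of a list is the right endpoint of the last journal used from it, or zero if there is none. Positions never decrease. Put $I_i=[x_i-b\ell_i,\,x_i+\ell_i]$. Call a match with $i$ \emph{near} if the position of its list was in $I_i$ just before the streak began, and \emph{far} otherwise.

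In a far match, the position advances by more than $b\ell_i$ between the start of the streak and the match. These time intervals are disjoint for different matches. Far matches thus contribute at most $JM/b$.

For near matches, fix a list. For a set $I$ of positions, let $\tau(I)$ be the expected number of workshop submissions made while this list's position is in $I$. Then $\tau$ is a measure of mass at most $M$. Whatever the past, the next $r$ workshop letters are all $+$ with probability at most $b^{-2r}=1/\ell_i$. Since outlet $i$ can be used only once, its expected score from near matches is at most $\min\{\ell_i,\tau(I_i)\}$.

Outlets with $\tau(I_i)\le\ell_i/b$ contribute at most $JM/b$ over all lists. Let $H$ be the set of remaining outlets on the fixed list. Choose a minimal $H'\subseteq H$ whose intervals $I_i$ have the same union as those of $H$. By minimality, no point lies in three of them. The outlets in $H$ occupy parts of this union with disjoint interiors, so
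\[
\sum_{i\in H}\ell_i\le\sum_{i\in H'}(b+1)\ell_i\le b(b+1)\sum_{i\in H'}\tau(I_i)\le2b(b+1)M\le3b^2M.
\]

Adding the contributions gives $G(\sigma)\le5JM/b+3b^2KM$. By \eqref{eq:score} and \eqref{eq:opt},
\[
\frac{\U(\sigma)}{V}\le\frac{40}{b}+\frac{24b^2K}{J}.
\]
This is at most $64/b\le\eta$ when $K\le J/b^3$. Since $\log n\le4J\log b$, we can take $c=1/(4b^3\log b)$.
\end{proof}

These environments have only $J+1$ kinds of journal, so $J+1$ lists attain the optimum exactly. For this family, the logarithmic rate is sharp.

\section{Conclusion}\label{sec:conclusion}

Feedback removes the single prior-free ranking that solves the problem without it, but much of the structure survives. When quality never falls and the numbers of qualities and letters are fixed, polylogarithmically many prior-free lists support nearly optimal search, and logarithmically many can be necessary. The researcher's beliefs matter for the choice of list and for when to stop. They need not affect her choice within a list.

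The results have limits. They are asymptotic, and the constants are too large to guide an actual submission. There is a gap between the exponents in Theorems \ref{thm:upper} and \ref{thm:lower}. The lower bound uses three qualities and informative rejection letters, so it does not apply to Luo's two-quality model. With fees, the guarantee is additive. Finally, I have not obtained a polynomial-time scheme without a deadline. Whether one exists is open, as is whether few lists suffice when feedback can harm a paper or when the number of letters is unbounded.

\begin{thebibliography}{99}

\bibitem[Axelrod et al.(2020)]{axelrod} Axelrod, B., S. Garg, V. Sharan, and G. Valiant (2020). Sample amplification: Increasing dataset size even when learning is impossible. \emph{ICML}.

\bibitem[Chawla et al.(2023)]{chawla} Chawla, S., E. Gergatsouli, J. McMahan, and C. Tzamos (2023). Approximating Pandora's box with correlations. \emph{APPROX}. arXiv:2108.12976.

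\bibitem[Demirci et al.(2025)]{demirci} Demirci, Y. E., A. D. Kara, and S. Y\"uksel (2025). Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658.

\bibitem[Derman et al.(1972)]{derman} Derman, C., G. J. Lieberman, and S. M. Ross (1972). A sequential stochastic assignment problem. \emph{Management Science} 18.

\bibitem[Fu et al.(2018)]{fu} Fu, H., J. Li, and P. Xu (2018). A PTAS for a class of stochastic dynamic programs. \emph{ICALP}. arXiv:1805.07742.

\bibitem[Gittins(1979)]{gittins} Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society B} 41.

\bibitem[Golowich et al.(2022)]{golowich} Golowich, N., A. Moitra, and D. Rohatgi (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

\bibitem[Herbster and Warmuth(1998)]{herbster} Herbster, M., and M. K. Warmuth (1998). Tracking the best expert. \emph{Machine Learning} 32.

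\bibitem[Hochbaum and Shmoys(1987)]{hs} Hochbaum, D. S., and D. B. Shmoys (1987). Using dual approximation algorithms for scheduling problems: Theoretical and practical results. \emph{Journal of the ACM} 34.

\bibitem[Kubo et al.(2024)]{kubo} Kubo, S., K. Makino, and S. Sakamoto (2024). Composition orderings for linear functions and matrix multiplication orderings. arXiv:2402.10451.

\bibitem[Luo(2024)]{luo} Luo, D. (2024). When and where to submit a paper. arXiv preprint, February 2024.

\bibitem[Oster(1980)]{oster} Oster, S. (1980). The optimal order for submitting manuscripts. \emph{American Economic Review} 70.

\bibitem[Rusmevichientong and Van Roy(2001)]{rvr} Rusmevichientong, P., and B. Van Roy (2001). A tractable POMDP for a class of sequencing problems. \emph{UAI}. arXiv:1301.2308.

\bibitem[Segev and Singla(2021)]{segev} Segev, D., and S. Singla (2021). Efficient approximation schemes for stochastic probing and prophet problems. \emph{EC}. arXiv:2007.13121.

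\bibitem[Solan(2003)]{solan} Solan, E. (2003). Continuity of the value of competitive Markov decision processes. \emph{Journal of Theoretical Probability} 16.

\bibitem[Walker and Hjort(2001)]{walker} Walker, S., and N. L. Hjort (2001). On Bayesian consistency. \emph{Journal of the Royal Statistical Society B} 63.

\bibitem[Weitzman(1979)]{weitzman} Weitzman, M. L. (1979). Optimal search for the best alternative. \emph{Econometrica} 47.

\bibitem[Whittle(1988)]{whittle} Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability} 25A.

\bibitem[Zhang(2006)]{zhang} Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics} 34.

\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{I: Computational Lemmas.}

\subsubsection*{PROOF OF LEMMA \ref{lem:step}.}
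\begin{proof}
For each $y\in Y_*$, suppressing $y$ from the notation, put
\[
a_x=\sqrt{\hat p_i(y\mid x)},\qquad a=a_s,\qquad \Delta=\Bigl(\sum_xw(x)(a_x-a)^2\Bigr)^{1/2},\qquad \delta=\tilde p(y)-a^2.
\]
Let $\psi=(a^2/\tilde p(y))^k-1$ if $a>0$, and $\psi=0$ otherwise. We must show that $\sum_ya\beta(1+\psi)\le1$. Each $\hat p_i(\cdot\mid x)$ sums to one over $Y_*$, and so does $\tilde p$. Hence
\[
\sum_ya\beta=1-\tfrac12\sum_y\Delta^2,\qquad\sum_y\delta=0.
\]
It therefore suffices to prove, for each $y$, that
\begin{equation}\label{eq:letter}
a\beta\psi+k\delta\le\tfrac12\Delta^2.
\end{equation}

The definition of $\tilde p$ gives
\[
\delta=\sum_xw(x)\Bigl[\bigl(\hat p_i(y\mid x)-\hat p_i(y\mid s)\bigr)-(1-\lambda)\bigl(\hat p_j(y\mid x)-\hat p_j(y\mid s)\bigr)\Bigr].
\]
By similarity of the differences, each bracket has absolute value at most $2\lambda|a_x^2-a^2|$. Also $|a_x^2-a^2|\le2a|a_x-a|+(a_x-a)^2$. By Cauchy--Schwarz and $k\lambda=1/24$,
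\[
k|\delta|\le\tfrac1{12}(2a\Delta+\Delta^2),\qquad|\beta-a|\le\Delta.
\]

Suppose first that $\Delta\ge a$. Then $k\delta\le\Delta^2/4$ and $a\beta\le2\Delta^2$. Since $\tilde p(y)\ge(1-\lambda)^2a^2$, we have $\psi\le(1-2k\lambda)^{-1}-1=1/11$. As $2/11+1/4<1/2$, inequality \eqref{eq:letter} holds.

Suppose instead that $\Delta<a$. Put $z=k\delta/a^2$, so that $|z|\le\Delta/(4a)\le1/4$. Bernoulli's inequality gives
\[
\psi=(1+z/k)^{-k}-1\le\frac1{1+z}-1\le-z+2z^2.
\]
Using $\beta\le2a$, we obtain
\[
a\beta\psi+k\delta\le a(a-\beta)z+2a\beta z^2\le a\Delta|z|+4a^2z^2\le\tfrac14\Delta^2+\tfrac14\Delta^2.\qedhere
\]
\end{proof}

\subsubsection*{PROOF OF LEMMA \ref{lem:round}.}
\begin{proof}
Write $AB-\hat A\hat B=(A-\hat A)B+\hat A(B-\hat B)$.

If $A\ne\hat A$, some event $e$ of the play occurs at a journal $i$ with $0<v_i(e)\le\gamma\theta_e$. At least $d$ journals $j$ have $v_j(e)\ge\theta_e$, and at most $d-1$ journals are used at the play's other events. So $i$ can be replaced by such a $j$ while keeping the journals at events distinct. This multiplies $A$ by at least $1/\gamma$, and Lemma \ref{lem:script}(1) gives $A\le\gamma V$. By Lemma \ref{lem:script}(2),
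\[
\sum_\omega(A-\hat A)B\le\gamma VS.
\]

Next, expand $B-\hat B$ as a telescoping sum over quiet dates $t$. The term for $t$ uses $\hat p$ at earlier quiet dates, $p-\hat p$ at $t$, and $p$ at later ones. Since $\sum_{y\in Y_0}(p_i(y\mid s)-\hat p_i(y\mid s))\le m\gamma$, we may divide the factor at $t$ by $m\gamma$ and apply Lemma \ref{lem:script}(2). The terms for a given $t$ thus sum over plays to at most $m\gamma S$. As $\hat A\le V$, it follows that $\sum_\omega\hat A(B-\hat B)\le mT\gamma SV$.
\end{proof}

\subsection*{II: Proof of Theorem \ref{thm:upper}(2).}
\begin{proof}
The idea is to replace each fee by a small chance of losing a large prize. The case $\bar u=0$ is trivial, so normalize $\bar u=1$. Stopping is better than paying a fee above $1$. Put all journals with such fees on one extra list, which is never used, and assume from now on that $c_i\le1$.

Let $L=100/\epsilon$. Define an auxiliary environment without fees. With probability $c_i/L$, regardless of quality, journal $i$ sends a new binding letter worth zero. Otherwise it behaves as before, with every payoff raised by $L$. Strategies in the two environments correspond, and so do beliefs after any history of open letters. Take the lists given by part (1) for the auxiliary environment, with accuracy $\epsilon'=\epsilon^2/202$. There are $m+1$ letters, so their number satisfies the stated bound.

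Fix a prior with $V>0$, since otherwise never submitting is optimal. Let $u$ and $\Phi$ be the final payoff and total fees in the original environment. A pure strategy that submits at least once has auxiliary payoff
\[
\U^L(\sigma)=\E_\sigma\Bigl[(L+u)\prod_t(1-c_{i_t}/L)\Bigr].
\]
An optimal strategy $\sigma^*$ for the original environment has $\E\Phi\le1$. Therefore
\[
\U^L(\sigma^*)\ge\E\bigl[(L+u)(1-\Phi/L)\bigr]\ge L+V-1/L.
\]
Let $\sigma$ be the best pure list strategy in the auxiliary environment. Part (1) gives $\U^L(\sigma)\ge(1-\epsilon')(L+V-1/L)$. In particular, $\sigma$ submits at least once.

Consider a nonempty history $h$ of positive probability at which $\sigma$ continues, and let $\Phi'$ be the fees it would pay from then on. Stopping earns at least $L$ in the auxiliary environment, so $L\le(L+1)\E[e^{-\Phi'/L}\mid h]$. Since $1-e^{-3/L}\ge3/(L+3)$, Markov's inequality gives
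\[
\PP(\Phi'\ge3\mid h)\le\frac{L+3}{3(L+1)}\le\frac12.
\]
For an integer $j\ge0$, at the first nonempty history where accumulated fees are at least $4j$, they are at most $4j+1$. By induction, $\PP(\Phi\ge4j)\le2^{-j}$. Thus $\E\Phi^2\le16\sum_{j\ge0}(2j+1)2^{-j}=96$, and
\[
\U^L(\sigma)\le\E\bigl[u+Le^{-\Phi/L}\bigr]\le L+\U(\sigma)+48/L.
\]
Combining the two bounds on $\U^L(\sigma)$ yields $\U(\sigma)\ge V-\epsilon'(L+1)-49/L\ge V-\epsilon$.
\end{proof}

\subsection*{III: Proof of Theorem \ref{thm:alg}.}
\begin{proof}
Assume $T\le n$, and discard journals with $c_i>\bar u$, as in Appendix II. Construct the lists of Theorem \ref{thm:upper} with accuracy $\epsilon/2$. This takes time polynomial in $N$ and $1/\epsilon$.

At a history, let $x_s$ be the joint probability of that history and current quality $s$. Submitting to $i$ contributes $c_i\sum_sx_s$ to expected fees. Stopping after letter $y$ contributes $\sum_sx_sv_i(s,y)$ to the expected gross payoff. Continuing after $y$ replaces $x$ by the vector with entries $\sum_sx_sP_i(y,s'\mid s)$.

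Let $\rho=\epsilon/(4T^2)$. Initially and after every update, round each positive coordinate of $x$ down to a power of $1-\rho$. Every positive input is at least $2^{-N}$, so each coordinate takes $O(TN/\rho)$ values. There are at most $(T+1)^K$ vectors of list positions. Backward induction over positions and rounded vectors finds the list strategy with the highest rounded payoff. All quantities have a common denominator of length polynomial in $N$ and $1/\epsilon$, so the time is $(T+1)^K(N/\epsilon)^{O(1)}$, as required.

All updates have nonnegative coefficients. Hence, for any strategy, each rounded vector lies coordinatewise between $1-T\rho$ times the true vector and the true vector. The same bounds hold for the gross payoff and for the fees. Without fees, the computed strategy therefore earns at least $1-T\rho\ge1-\epsilon/2$ times the best list payoff. With fees, the gross payoff and the fees are each at most $T\bar u$, so rounding changes every net payoff by at most $T^2\rho\bar u=\epsilon\bar u/4$. The computed strategy is then within $\epsilon\bar u/2$ of the best list payoff. Theorem \ref{thm:upper} completes the proof in both cases.
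\end{proof}

\end{document}
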